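# Fragility of Almost Global Synchronization: Frequency, Delay and Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical sine-coupled oscillators on a sufficiently dense undirected graph synchronize from almost every initial condition. This paper shows that arbitrarily small errors can destroy this guarantee, even on graphs that are almost complete. Three results are proved. First, for $N=4p$ with $p\ge23$ prime, there is a graph in which each oscillator misses only 15 others and no coupling strength suffices: for every $K$, an open set of natural frequencies in $(-1,1)$ produces an attracting periodic orbit that is not phase-locked. Second, for $N\ge32$ a power of two, such an orbit exists for identical oscillators on the complete graph minus a perfect matching, under suitable symmetric phase lags arbitrarily close to zero modulo $2\pi$. Finally, the second result is sharp. After removing a matching that is not perfect, or at most $N/2-50\delta^2$ edges with at most $\delta$ at any vertex, almost global phase-locking survives all errors below a tolerance depending on the graph.

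## I. Introduction

Networks of phase oscillators describe synchronization in biology, chemistry and engineering [2, 3]. The strongest guarantee usually available for them is *almost global stability*: all initial conditions outside a set of measure zero lead to synchrony. Mallada and Tang [1] studied how this property depends on coupling, delay and topology. Their method for proving it, like most later ones, has two steps. The dynamics is a gradient flow, so every solution approaches the equilibria. One then shows that the unwanted equilibria are unstable.

Real oscillators are not exactly identical, and their signals are delayed. Either error removes the potential on which the first step relies. One therefore wants to know whether almost global stability survives errors that are small enough. It does when the unwanted equilibria are isolated and linearly unstable [4]. But Example 1 of [1], the complete graph on six vertices minus a perfect matching, has a continuum of unstable equilibria made of antipodal pairs. We show that in larger networks of this kind, a slow drift along such a continuum can be an attractor.

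- **Frequency** (Section IV). On general graphs, the usual strong coupling conditions give local stability or a restricted region of attraction [3]. On the complete graph, Ha and Ryoo proved locking above a coupling strength determined by the initial order parameter [5]. We construct $(N-16)$-regular graphs on which no coupling strength guarantees almost global locking for all frequencies in $(-1,1)$.

- **Delay** (Section V). Existing results bound the delays that preserve a local basin [6], or pass to a continuum limit [1]. For $N\ge32$ a power of two, we show that the complete graph minus a perfect matching has no tolerance for symmetric phase lags, when lags of both signs are allowed.

- **Topology** (Section VI). Without errors, almost global synchronization was proved for the complete graph in [7], and dense graphs were treated in [8, 9]. The critical degree fraction is now known to be $0.6929\ldots$, by independent work of Huang and O'Keeffe (see [10]). The graphs above are well beyond this threshold. We show that robustness has a different one: for complements of bounded degree and $N$ a power of two, it first fails at $N/2-O(1)$ missing edges.

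The guiding idea comes from smooth dynamics. Bonatti, Díaz and Pujals [11] and Bochi and Bonatti [12] showed that, in the absence of a dominated splitting, small perturbations can equalize the moduli of the multipliers of a long periodic orbit. Their perturbations are arbitrary, whereas we may change only constant frequencies or lags. We find these by a degree argument based on the sign change of eigenvectors around a level crossing [13].

Section II describes the model. Section III develops a stability condition for slowly rotating pairs. Sections IV–VI prove the three results, and Section VII concludes. One technical proof is in the Appendix.

## II. Coupled Oscillators

Let $G$ be a simple undirected graph on $N\ge2$ vertices, and let $\mathcal N_i$ be the set of neighbors of $i$. We study

$$
\dot\phi_i=\omega_i+\frac KN\sum_{j\in\mathcal N_i}\sin(\phi_j-\phi_i-\psi_{ij}),\qquad \psi_{ij}=\psi_{ji}. \tag{1}
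$$

This is the weak coupling model of [1] with sine coupling, with frequency offsets $\omega_i$ added. The lag $\psi_{ij}$ is the delay times the common frequency, modulo $2\pi$. A small lag of either sign thus represents a delay close to a whole number of periods. Rescaling time replaces $\omega_i$ by $\omega_i/K$, so we set $K=1$ unless stated otherwise.

Write $Z=\sum_j e^{\mathrm i\phi_j}$, and consider solutions modulo common rotation. Phase-locked states are then equilibria. For connected $G$ and small $\omega,\psi$, the in-phase state continues to a nearby stable locked state.

We call $G$ **robust** if there is $\epsilon>0$ such that this state attracts almost every initial condition whenever all $|\omega_i|$ and $|\psi_{ij}|$ are less than $\epsilon$.

An **incoherent attractor** is a nonconstant periodic orbit on which $Z\equiv0$ and whose nontrivial Floquet multipliers all lie in the open unit disc. It attracts an open set of initial conditions. It also persists as an attracting periodic orbit under small changes of $\omega$ and $\psi$.

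## III. Slowly Rotating Pairs

### A. Preliminaries

Let $H$ be a symmetric $n\times n$ matrix of zeros and ones, with ones on the diagonal. The graph $G(H)$ has $N=4n$ vertices $(\tau,k,s)$. Here $\tau=\pm1$ labels two groups, $k$ labels $n$ pairs in each group, and $s=\pm1$ labels the members of a pair. All edges are present except those joining $(\tau,k,+1)$ to $(\tau,l,-1)$ with $H_{kl}=1$.

Give $(\tau,k,s)$ the frequency $\tau\nu_k$. Give the edge between $(\tau,k,s)$ and $(\tau,l,s')$ the lag $\tau(ss'\chi_{kl}-\rho_{kl})$, where $\chi$ and $\rho$ are symmetric and vanish wherever $H_{kl}=1$. Edges between the groups have no lag.

We look for a solution in which the pairs are antipodal and the groups rotate in opposite directions:

$$
\phi_{\tau,k,s}=\tau(x+\gamma_k)+\frac{1-s}{2}\pi,\qquad x=ht,\quad h>0. \tag{2}
$$

It has $Z\equiv0$ and, modulo rotation, period $\pi/h$. Put $\Delta_{kl}=\gamma_l-\gamma_k$. The condition for (2) to be a solution will be

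$$
Nh=N\nu_k+\sum_l\big[H_{kl}\sin\Delta_{kl}-2\sin\chi_{kl}\cos(\Delta_{kl}+\rho_{kl})\big]\quad\text{for all }k. \tag{3}
$$

To describe its stability, define

$$
c_{kl}=H_{kl}\cos\Delta_{kl}+2\sin\chi_{kl}\sin(\Delta_{kl}+\rho_{kl}),
$$

and let $D$ be the constant matrix given by

$$
N(Du)_k=\sum_l\Big\{c_{kl}u_k+\big[(H_{kl}+2)\cos\Delta_{kl}-2\cos\chi_{kl}\cos(\Delta_{kl}+\rho_{kl})\big]u_l\Big\}. \tag{4}
$$

The essential equation is

$$
h\frac{du}{dx}=\big(v(x)v(x)^T-D\big)u,\qquad v(x)=n^{-1/2}\big(\sin(x+\gamma_k)\big)_k. \tag{5}
$$

We call a periodic linear equation *stable* if all its multipliers lie in the open unit disc.

**Claim 1 (Reduction).** Suppose that (3) holds, that all $c_{kl}\ge0$, and that the positive $c_{kl}$ form a strongly connected graph. If (5) is stable, then (2) is an incoherent attractor.

*Proof.* Write the coupling as the lag-free complete graph field $N^{-1}\operatorname{Im}(Ze^{-\mathrm i\phi_i})$ plus a correction, which acts only within groups. On (2) the first part vanishes, and its Jacobian has entries $N^{-1}\cos(\phi_i-\phi_j)$, diagonal included.

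Consider the correction that $(\tau,l,s')$ contributes to $(\tau,k,s)$, as a function of their phase difference, and drop the subscripts $kl$. For a missing edge its value is $\tau\sin\Delta/N$ and its slope is $\cos\Delta/N$. For a present edge these are

$$
\frac{\tau ss'}N\big[\sin(\Delta+\rho-ss'\chi)-\sin\Delta\big],\qquad
\frac{ss'}N\big[\cos(\Delta+\rho-ss'\chi)-\cos\Delta\big].
$$

Summing the values shows that (2) is a solution exactly when (3) holds.

Summing the slopes shows that the linearization preserves each of the four spaces of perturbations $u_k$, $\tau u_k$, $su_k$ and $\tau su_k$. On the first two it is

$$
N\dot u_k=\sum_l c_{kl}(u_l-u_k).
$$

This has a simple zero eigenvalue, and all other eigenvalues have negative real part. The two zero modes are common rotation and motion along the orbit. On the fourth space the linearization is (5). On the third it is (5) with $x$ shifted by $\pi/2$, which has the same multipliers. ∎

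### B. Orientation Stability Condition

In our applications $D$ is small, so the matrix in (5) has a positive eigenvalue during most of the period. However, its trace has negative mean. We will choose parameters that spread the expansion over enough directions for the contraction to prevail.

Consider a continuous $\pi$-periodic family of real symmetric $m\times m$ matrices, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Suppose that $\lambda_j(x)>\lambda_{j+1}(x)$ for all $x$. The wedge product $e(x)$ of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_j$ is then defined up to sign. Following it continuously gives

$$
e(\pi)=o_j\,e(0),\qquad o_j=\pm1.
$$

The **orientation** $o_j$ is unchanged by deformations that keep this gap open.

**Claim 2 (Stabilization).** Let $A(x,\beta,h)$ be a real $m\times m$ matrix, $\pi$-periodic in $x$, defined for $\beta\in[0,1]^L$ and small $h\ge0$, where $1\le L<m$. Suppose that $A$ and $\partial_xA$ are continuous. At $h=0$, let $A^s$ and $A^a$ be its symmetric and antisymmetric parts, and let $\lambda_j,o_j$ refer to $A^s$. Assume:

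(i) For each $j\le L$, on the two faces $\beta_j=0$ and $\beta_j=1$,
$$\min(\lambda_j-\lambda_{j+1})>5m\max\|A^a\|.$$
Moreover, $o_j=1$ on the first face and $o_j=-1$ on the second.

(ii) For $L<j\le m$ and every $\beta$, we have $\int_0^\pi(\lambda_1+\dots+\lambda_j)\,dx<0$.

Then for every sufficiently small $h>0$ there is a $\beta$ for which $hu'=A(x,\beta,h)u$ is stable.

The proof is in the Appendix. Condition (i) lets us make the first $L$ nonleading coefficients of the characteristic polynomial of the monodromy vanish exactly. Condition (ii) makes the remaining ones small.

For matrices of the form (5), the orientations can be computed.

**Claim 3 (Rank one matrices).** Let $d_1<\dots<d_m$, let $v_j(x)=\operatorname{Im}(\zeta_je^{\mathrm ix})$ with $\zeta_j\in\mathbb C$, and consider $vv^T-\operatorname{diag}(d_1,\dots,d_m)$. Fix $j<m$ with $\zeta_j\ne0$. Let $x_j$ be the zero of $v_j$ modulo $\pi$, and set

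$$
F_j=\sum_{j'\ne j}\frac{v_{j'}(x_j)^2}{d_{j'}-d_j}.
$$

(a) If $F_j<1$, then $\lambda_j>\lambda_{j+1}$ for all $x$, and $o_j=1$.

(b) If both $F_j$ and its term $j'=m$ exceed $1$, then $\lambda_j>\lambda_{j+1}$ for all $x$, and $o_j=-1$.

*Proof.* By interlacing, $\lambda_j\ge-d_j\ge\lambda_{j+1}$. If the gap closes at $x$, then $-d_j$ is a multiple eigenvalue.

Its eigenspace contains a nonzero vector orthogonal to $v$. This must be a multiple of the $j$th coordinate vector, so $x=x_j$. The eigenspace also contains a nonzero $u$ with $u_j=0$. The equations $(d_{j'}-d_j)u_{j'}=v_{j'}\langle v,u\rangle$ give $\langle v,u\rangle\ne0$, and then $F_j=1$. Thus the gap is open whenever $F_j\ne1$.

In case (a), scale $v$ to zero. The gap stays open and the final matrix is constant, so $o_j=1$.

In case (b), scale to zero all coordinates of $v$ except $v_j$ and $v_m$. The quantity $F_j$ is affine in the square of the scaling factor, so it stays above $1$. At the end, the top $j$ eigenvectors are the first $j-1$ coordinate vectors and the top eigenvector of the $2\times2$ block on coordinates $m,j$. The angle of this last eigenvector is half the argument of

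$$
(v_m^2-v_j^2-d_m+d_j)+2\mathrm i\,v_jv_m.
$$

The imaginary part has exactly two zeros per period, both simple. The real part is positive at the zero of $v_j$ and negative at the zero of $v_m$. Hence this number winds once around the origin, and $o_j=-1$. ∎

## IV. Effect of Frequency Heterogeneity

In this section there are no lags. Let $n=p\ge23$ be prime, index the pairs by $\mathbb Z_p$, and set $H_{kl}=1$ when $k-l\in S=\{-7,\dots,7\}$. The graph $G_p=G(H)$ is $(N-16)$-regular.

With $\xi=e^{2\pi\mathrm i/p}$, the eigenvalues of $H$ are

$$
a(r)=\sum_{s\in S}\xi^{rs}\in[-13,15],\qquad r\in\mathbb Z_p.
$$

We work in the space of even vectors, $u_{-k}=u_k$, which has dimension $m=(p+1)/2$. List $0,\dots,(p-1)/2$ as $r_1,\dots,r_m$ in increasing order of $a_j=a(r_j)$, so that $r_m=0$. Let $e_j$ be the unit vector proportional to $\cos(2\pi r_jk/p)$, and put $L=\lfloor(p-3)/4\rfloor$.

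To use Claim 3 we must control the arguments of the $\zeta_j$. Small offsets $\gamma$ give these numbers imaginary parts at first order. The next claim supplies real parts at second order.

**Claim 4.** The following hold.

(a) $a_1<\dots<a_m$.

(b) $\sum_{j=1}^{L+1}(15+a_j)>2p$.

(c) There is a real even vector $g$, orthogonal to $e_1,\dots,e_L$, such that

$$
q_k=-\frac12\sum_lH_{kl}\,(3g_l^2-4g_kg_l+g_k^2)
$$

satisfies $\langle e_j,q\rangle\ne0$ for all $j\le L$.

*Proof.* An integer combination of $1,\xi,\dots,\xi^{p-1}$ vanishes only if all its coefficients are equal. If they also sum to zero, they must all vanish.

(a) We have $a(r)<15$ for $r\ne0$. If $a(r)=a(r')$ with $r,r'\ne0$, the observation above gives $uS=S$ for $u=r'/r$. In particular $u\in S$. If $2\le|u|\le7$, one of $2|u|,3|u|,4|u|$ lies in $\{8,\dots,14\}$, which is disjoint from $S$. Hence $u=\pm1$.

(b) Parseval's identity gives $\sum_{j<m}a_j^2=15(p-15)/2$. Since $(p-1)/4\le L+1\le(p+1)/4$, the Cauchy–Schwarz inequality bounds the sum below by

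$$
\frac{15(p-1)}4-p\sqrt{15/8}>2p.
$$

(c) Let $U=\mathbb Z_p\setminus\{0,\pm r_1,\dots,\pm r_L\}$, and take $g_k=\sum_{u\in U}y_u\xi^{uk}$ with real $y_u=y_{-u}$. For $r\in\{r_1,\dots,r_L\}$, the coefficient of $\xi^{rk}$ in $q$ is

$$
-\frac12\sum_{\substack{u,u'\in U\\u+u'=r}}\big[15+3a(r)-2a(u)-2a(u')\big]y_uy_{u'}.
$$

The sum is nonempty because $2|U|>p$. Each bracket is an integer combination of powers of $\xi$ with coefficient sum $0$ and constant coefficient $14$, so it is nonzero. Only $(u,u')$ and $(u',u)$ give the same monomial, since changing either sign or both changes the sum.

Thus each of these $L$ coefficients is a nonzero polynomial in $y$. Choose $y$ outside their zero sets. ∎

**Proposition 1 (No coupling strength suffices).** Let $p\ge23$ be prime, and consider (1) on $G_p$ with $\psi=0$. For every $K>0$ there are frequencies $|\omega_i|<1$ for which the system has an incoherent attractor. Consequently, for an open set of frequency vectors in $(-1,1)^N$, an open set of initial conditions never phase-locks.

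*Proof.* It suffices to take $K=1$ and find arbitrarily small frequencies. Put $b_j=\langle e_j,q\rangle/(a_j-15)\ne0$ for $j\le L$. For small $\eta>0$ and $\beta\in[0,1]^L$, set

$$
\gamma=\eta g+\eta^2\sum_{j\le L}\beta_jb_je_j.
$$

Define $\nu$ by (3), so that $\nu=O(\eta+h)$. All estimates below are uniform in $\beta$. The weights $c_{kl}=H_{kl}\cos\Delta_{kl}$ satisfy the hypothesis of Claim 1.

The matrix $D$ is symmetric and commutes with $k\mapsto-k$, and

$$
ND=15I+H+O(\eta^2)
$$

is positive definite. Since $v$ is even, equation (5) on odd vectors is $hu'=-Du$, which is stable.

On even vectors, Claim 4(a) gives simple eigenvalues $d_j=(15+a_j)/N+O(\eta^2)$, with unit eigenvectors $\tilde e_j=e_j+O(\eta^2)$. In this basis (5) has the form of Claim 3, with

$$
\zeta_j=p^{-1/2}\big(\langle\tilde e_j,\cos\gamma\rangle+\mathrm i\langle\tilde e_j,\sin\gamma\rangle\big).
$$

Thus $\zeta_m=1+O(\eta)$, and all other $\zeta_j$ are $O(\eta)$.

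Taylor expansion of (4) gives

$$
(ND-30I)\cos\gamma=\eta^2q+O(\eta^3).
$$

For $j\le L$, take the inner product with $\tilde e_j$ to obtain $\langle\tilde e_j,\cos\gamma\rangle=\eta^2b_j+O(\eta^3)$. Since $g\perp e_j$, it follows that

$$
\sqrt p\,\zeta_j=\eta^2b_j(1+\mathrm i\beta_j)+O(\eta^3).
$$

Therefore $\tan x_j=-\beta_j+O(\eta)$. Both $F_j$ and its term $j'=m$ equal

$$
\frac{\beta_j^2}{1+\beta_j^2}\cdot\frac{N}{15-a_j}+O(\eta).
$$

The leading term is $0$ at $\beta_j=0$ and at least $92/56>1$ at $\beta_j=1$. By Claim 3, condition (i) of Claim 2 holds for small $\eta$, with $A^a=0$.

For $j>L$, the variational formula for sums of eigenvalues gives

$$
\lambda_1+\dots+\lambda_j\le|v|^2-(d_1+\dots+d_{L+1}).
$$

The mean of $|v|^2$ is $1/2$. By Claim 4(b), the sum in parentheses exceeds $2p/N=1/2$ for small $\eta$. This is condition (ii).

Fix $\eta$ small, and then $h$ small. Claim 2 provides a $\beta$ for which (5) is stable, and Claim 1 gives the attractor. ∎

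**Remark 1.** With identical frequencies, $G_p$ synchronizes from almost every initial condition, by [10, Theorem 1.1(b)]. That theorem applies whenever $(\text{minimum degree}+1)/N\ge0.6930$. Note also that at every point of our attractor the Jacobian has an eigenvalue of at least $1/2-30/N>0$. Instability at each instant therefore does not exclude attraction over a period.

## V. Effect of Delay

We now make the oscillators identical and take $H=I$. Then $G(H)$ is the complete graph minus a perfect matching, the family to which Example 1 of [1] belongs.

Without lags, $D=(2/N)I$, and the trace in (5) has mean exactly zero. The lags must drive the rotation, split the eigenvalues of $D$, and make the mean trace negative. They will be built from the following pattern.

**Claim 5.** Let $n=2^r\ge8$. There is a symmetric matrix $T$, with zero diagonal, zero row sums and nonzero off-diagonal entries, such that:

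(a) $W=(T_{kl}^2)$ has row sums $1$ and simple spectrum.

(b) The map $X\mapsto\big(\sum_lX_{kl},\ \sum_lT_{kl}X_{kl}\big)_k$ takes the symmetric matrices with zero diagonal onto $\mathbb R^{2n}$.

*Proof.* Index by $\mathbb Z_2^r$, and put $T_{kl}=t_{k+l}$ with $t_0=0$ and $\sum_ut_u=0$. The eigenvalues of $W$ are $\sum_ut_u^2\theta(u)$, where $\theta$ runs over the characters.

The difference of two eigenvalues is a nonzero polynomial in only $n/2$ of the $n-1$ variables. It is therefore not identically zero on the hyperplane $\sum t_u=0$. A generic point of this hyperplane gives distinct eigenvalues and distinct nonzero $t_u$ for $u\ne0$. Rescaling gives (a).

If $(y,z)$ is orthogonal to the image in (b), then

$$
y_k+y_{k+u}+t_u(z_k+z_{k+u})=0\qquad(u\ne0).
$$

Fourier transformation gives $(1+\theta(u))(\hat y_\theta+t_u\hat z_\theta)=0$. The kernel of each character has at least two nonzero elements, with different values of $t_u$. Hence $y=z=0$. ∎

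**Proposition 2 (No tolerance for lags).** Let $N\ge32$ be a power of two. Consider (1) with $\omega=0$ on the complete graph minus a perfect matching. For every $\epsilon>0$ there are symmetric lags $|\psi_{ij}|<\epsilon$ for which the system has an incoherent attractor.

*Proof.* Let $w_1<\dots<w_n=1$ be the eigenvalues of $W$, all in $[-1,1]$. Let $e_j$ be the corresponding normalized characters, so that $e_n=n^{-1/2}\mathbf 1$. We apply Claim 2 with $m=n$ and $L=n-1$.

*Choice of the lags.* For $\beta\in[0,1]^{n-1}$, put

$$
g=\sqrt n\sum_{j<n}\beta_je_j,\qquad \gamma=\eta^2g,\qquad \rho_{kl}=2n\eta^2\operatorname{sgn}T_{kl}.
$$

By Claim 5(b) there is a symmetric matrix $T'$, affine in $\beta$, with zero diagonal and zero row sums, such that

$$
2\sum_lT_{kl}T'_{kl}+2(Tg)_k=\sqrt n\sum_{j<n}(w_j-1)e_j(k). \tag{6}
$$

Define $\chi$ near zero by

$$
\sin\chi_{kl}=\eta T_{kl}+\eta^2T'_{kl}+X_{kl},
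$$

where $X$ is symmetric with zero diagonal. With $\nu=0$, condition (3) is a linear system for $X$. Since $\cos(\Delta_{kl}+\rho_{kl})=1+O(\eta^4)$, it is a small perturbation of the surjective row sum map. Its least-norm solution is continuous in $(\beta,h)$ and satisfies $X=O(\eta^5+h)$.

For $k\ne l$ we have $|\Delta_{kl}|<|\rho_{kl}|$. Hence, when $h\ll\eta\ll1$, both $\sin\chi_{kl}$ and $\sin(\Delta_{kl}+\rho_{kl})$ have the sign of $T_{kl}$. Thus $c_{kl}>0$, as Claim 1 requires. Moreover,

$$
\operatorname{tr}D=\frac12+\frac1N\sum_{k\ne l}c_{kl}>\frac12,
$$

which is condition (ii) of Claim 2.

*Orientations.* Set $h=0$. Expanding (4) gives

$$
ND=2I+\eta^2W+\eta^3W'+O(\eta^4),
$$

where

$$
W'=2(T_{kl}T'_{kl})+2\operatorname{diag}(Tg)+4n\Big(\sum_u|t_u|\Big)I.
$$

The matrix $W'$ is symmetric, so $A^a=O(\eta^4)$. The symmetric part $D^s$ has eigenvalues

$$
d_j=\frac{2+\eta^2w_j}{N}+O(\eta^3)
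$$

and unit eigenvectors $\tilde e_j=e_j+O(\eta)$. First-order perturbation theory and (6) give, for $j<n$,

$$
\langle\tilde e_j,e_n\rangle=\eta\,\frac{\langle e_j,W'e_n\rangle}{w_j-1}+O(\eta^2)=\eta+O(\eta^2).
$$

In this basis the coordinates of $v$ are

$$
\begin{aligned}
v_j&=\eta(1+O(\eta))\sin x+\eta^2(\beta_j+O(\eta))\cos x\qquad(j<n),\\
v_n&=(1+O(\eta))\sin x+O(\eta^2)\cos x.
\end{aligned} \tag{7}
$$

Thus $x_j=-\eta\beta_j+O(\eta^2)$. Both $F_j$ and its term $j'=n$ equal

$$
\frac{N\beta_j^2}{1-w_j}+O(\eta).
$$

Claim 3 gives $o_j=1$ on $\beta_j=0$ and $o_j=-1$ on $\beta_j=1$.

*Size of the gaps.* On these faces, $\lambda_j-\lambda_{j+1}\ge c\eta^3$ for some $c>0$ and all small $\eta$. To see this, suppose that the gap is $o(\eta^3)$ along a sequence with $\eta\to0$, $|x|\le\pi/2$ and fixed $\beta_j\in\{0,1\}$. By interlacing, both eigenvalues are $-d_j+o(\eta^3)$.

Choose a unit vector $u\perp v$ in the span of their eigenvectors. Then $(D^s-d_jI)u=o(\eta^3)$. The eigenvalues of $D^s$ are separated by order $\eta^2$, so $u=\pm\tilde e_j+o(\eta)$. Hence $v_j=o(\eta)|v|$.

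Since $|v|\le|\sin x|+O(\eta^2)$, formula (7) forces $x=-\eta(\beta_j+o(1))$. Consequently

$$
\eta^{-2}(A^s+d_jI)\longrightarrow\beta_j^2e_ne_n^T-\frac{W-w_jI}{N}.
$$

The limit has a one-dimensional kernel, whereas two eigenvalues on the left tend to zero. This is a contradiction.

The gaps therefore dominate $A^a=O(\eta^4)$, and condition (i) holds. Fix $\eta$ small, then $h$ small, and apply Claims 2 and 1. All lags are $O(\eta+h)$. ∎

## VI. Effect of Topology

We now show that a perfect matching is where this behavior begins. Without errors, the vector field is $f=-\nabla V$, where

$$
V=-\frac1N\sum_{ij\in E(G)}\cos(\phi_i-\phi_j),\qquad \operatorname{div}f=2V.
$$

Near equilibria with $V>0$ volume expands, and a small error cannot create an attractor there. Ryoo uses expansion of volume similarly for the Winfree model [14]. The other equilibria will be handled by a standard cone argument. First we confine the perturbed dynamics to a neighborhood of the equilibrium set $\mathcal E$ of $f$.

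**Claim 6 (Confinement).** Let $\mathcal W$ be an open neighborhood of $\mathcal E$. If $\epsilon$ is small enough, every solution of a smooth vector field uniformly within $\epsilon$ of $f$ eventually stays in $\mathcal W$.

*Proof.* The analytic function $V$ has finitely many critical values on the torus. On $\mathcal E_\epsilon=\{|f|\le2\epsilon\}$, its values lie in disjoint bands around them, whose widths tend to zero with $\epsilon$. Outside $\mathcal E_\epsilon$,

$$
\dot V\le-|f|^2/2\le-2\epsilon^2.
$$

Every solution therefore visits $\mathcal E_\epsilon$ at arbitrarily late times. Since $V$ cannot increase between bands, it eventually stays in one band.

Fix a compact neighborhood $\mathcal W'\subset\mathcal W$ of $\mathcal E$. It contains $\mathcal E_\epsilon$ for small $\epsilon$. A passage from $\mathcal W'$ to the outside of $\mathcal W$ lowers $V$ by an amount bounded below independently of small $\epsilon$. This is impossible within a sufficiently narrow band. ∎

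**Proposition 3 (Robustness below a perfect matching).** Let $G$ be obtained from the complete graph by removing $\ell$ edges, at most $\delta$ at any vertex. Then $G$ is robust if either

(a) $N-2\ell\ge100\delta^2$, or

(b) the removed edges form a matching that is not perfect.

*Proof.* For $\sigma\in\{\pm1\}^N$, let $\phi^\sigma$ be the state with $e^{\mathrm i\phi_i^\sigma}=\sigma_i$. Define the tube

$$
\mathcal U_\sigma(\theta)=\{\phi^\sigma+y:\ \max_{i,j}|y_i-y_j|<\theta\}.
$$

Its lift to $\mathbb R^N$ is convex, and bounded modulo $\mathbf 1$. We first show that every equilibrium with $V\le0$ lies in such a tube, on which the Jacobian is close to a fixed symmetric matrix $J_\sigma$.

*Case (a).* Expanding $|Z|^2$ gives $2NV\ge N-2\ell-|Z|^2$. At an equilibrium, $|Z|\,|\sin(\phi_i-\arg Z)|\le\delta$ for every $i$. If also $V\le0$, then $Z\ne0$ and all these sines are at most $1/10$ in absolute value. The equilibrium therefore lies in some $\mathcal U_\sigma(0.4)$.

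Let $\mu=N^{-1}\sum\sigma_i$, and let

$$
J_\sigma=N^{-1}\sigma\sigma^T-\mu\operatorname{diag}\sigma
$$

be the Jacobian of the complete graph at $\phi^\sigma$. Bounding row sums shows that on the tube

$$
\|Df-J_\sigma\|\le0.16+2\delta/N\le0.18.
$$

If $\sigma$ is constant, then $J_\sigma=-I$ on $\mathbf 1^\perp$. Otherwise its spectrum contains $1$ and is contained in $\{1,\mu,0,-\mu\}$. It then has a gap $(b,a)$ with $0\le b<a\le1$ and $a-b\ge1/2$.

*Case (b).* Partition the vertices into matched pairs and uncovered singletons. Let $Z_c$ be the sum of $e^{\mathrm i\phi_i}$ over a part $c$. Then

$$
2NV=\sum_c|Z_c|^2-|Z|^2.
$$

There is at least one singleton. Hence $V\le0$ implies $Z\ne0$, and $Z\ne Z_c$ for every pair $c$.

At an equilibrium, $Z-Z_c$ is a real multiple of $e^{\mathrm i\phi_i}$ for each $i\in c$. It follows that every $e^{\mathrm i\phi_i}$ is a real multiple of $Z$. The equilibrium is thus a rotation of some $\phi^\sigma$.

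Let $J_\sigma$ be the Jacobian there. The graph is connected, so for constant $\sigma$ this matrix is negative definite on $\mathbf 1^\perp$. Otherwise every edge in the cut between the two signs has cosine $-1$. The negative cut condition of [1] then gives a positive eigenvalue, because the quadratic form of $J_\sigma$ is positive at $\sigma$. Take $b=0$, let $a$ be the least positive eigenvalue, and choose the tubes sufficiently thin.

*Dynamics in a tube.* Now add sufficiently small errors. The difference $y$ of two solutions that stay in one lifted tube satisfies

$$
\dot y=(J_\sigma+R(t))y,\qquad R(t)\mathbf 1=0.
$$

For constant $\sigma$, the component of $y$ orthogonal to $\mathbf 1$ decays exponentially. Every solution staying in this tube therefore converges to the locked state.

For nonconstant $\sigma$, both cases give $\|R(t)\|\le(a-b)/2$. Split $y=y_++y_-$ according to the eigenvalues above and below the gap, and put $Q=|y_+|^2-|y_-|^2$. Then

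$$
\dot Q\ge2a|y_+|^2-2b|y_-|^2-(a-b)|y|^2=(a+b)Q.
$$

Since $y$ is bounded modulo $\mathbf 1$, the component $y_+$ is bounded. Hence $Q(0)\le0$. Each line parallel to a top eigenvector of $J_\sigma$ thus contains at most one initial condition that stays in the tube forever. These initial conditions form a null set.

*Conclusion.* The part of $\mathcal E$ with $V>0$, and the parts with $V\le0$ in the distinct tubes, are finitely many disjoint compact sets. Choose disjoint neighborhoods of them: the first with $V$ bounded below by a positive constant, the others inside their tubes. By Claim 6, every solution eventually stays in one of these neighborhoods.

In the first, the perturbed divergence is bounded below by a positive constant. The set of points that stay there forever is null, since otherwise its volume would grow without bound. The same null conclusion was proved above for nonconstant $\sigma$. Taking preimages at integer times shows that almost every solution eventually stays in the in-phase tube. ∎

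**Remark 2.** Let $N\ge32$ be a power of two. By Propositions 2 and 3, the complete graph minus a matching is robust **if and only if the matching is not perfect**. Restoring a single edge to the graph of Proposition 2 restores a positive tolerance. For these $N$ and any fixed $\delta\ge1$, the least number of missing edges in a non-robust graph lies between $N/2-50\delta^2$ and $N/2$.

## VII. Conclusion

Almost global synchronization of an ideal network need not survive arbitrarily small errors. It can fail under phase lags when each oscillator misses one neighbor, and under frequency differences alone when each misses fifteen. Below a perfect matching, in the sense of Proposition 3, it does survive.

The errors in Propositions 1 and 2 are specially chosen. Attracting cycles exist on open sets of parameters, but we give no lower bound on the size of these sets or of the basins, and we make no claim about random errors.

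Three questions remain. Can frequency differences alone break synchronization when only a perfect matching is missing? Can the lags in Proposition 2 all be small and positive? Finally, the tolerance in Proposition 3 depends on the graph. Can the frequency tolerance of the complete graph be chosen independently of $N$?

## Appendix A: Proof of Claim 2

Let $M(\beta,h)$ be the monodromy over $[0,\pi]$, and put $P_j=\operatorname{tr}\bigwedge^jM$. Then

$$
\det(zI-M)=z^m+\sum_{j=1}^m(-1)^jP_jz^{m-j}.
$$

The matrix $\bigwedge^jM$ is the monodromy of $hU'=A^{[j]}U$, where $A^{[j]}$ is the additive compound [15]. The map $A\mapsto A^{[j]}$ is linear, commutes with transposition, and satisfies $\|A^{[j]}\|\le j\|A\|$. The eigenvalues of $(A^s)^{[j]}$ are the sums of $j$ of the $\lambda$'s with distinct indices.

*Coefficients with $j>L$.* Differentiating $|U|^2$ gives

$$
\Big\|\bigwedge\nolimits^jM\Big\|\le\exp\Big[\frac1h\Big(\int_0^\pi(\lambda_1+\dots+\lambda_j)\,dx+o(1)\Big)\Big].
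$$

By (ii) and compactness, $P_j\to0$ uniformly in $\beta$ as $h\to0$.

*Coefficients with $j\le L$.* We show that $P_j$ has sign $o_j$ on the two faces in (i). Let $\Gamma$ be the minimum gap there. The top eigenvalue of $(A^s)^{[j]}$ is simple. Its unit eigenvector $e(x)$ has bounded derivative and satisfies $e(\pi)=o_je(0)$.

Subtract this eigenvalue times the identity from $A^{[j]}$. This multiplies the monodromy by a positive scalar; call the result $\widetilde M$. The equation becomes

$$
hU'=(B+R)U,
$$

where $B$ is symmetric, $Be=0$, and $B\le-\Gamma I$ on $e^\perp$. By (i), there is a constant $\kappa<\Gamma/5$ such that $\|R\|+h|e'|\le\kappa$ for all small $h$.

Write $U=\alpha e+U_\perp$. Then

$$
|h\alpha'|\le\kappa|U|,\qquad h(|U|^2)'\le-2\Gamma|U_\perp|^2+2\kappa|U|^2.
$$

At a nonzero point of the boundary of the cone $\{\alpha\ge|U_\perp|\}$, these inequalities give

$$
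h(2\alpha^2-|U|^2)'\ge\big[\Gamma-(2+2\sqrt2)\kappa\big]|U|^2>0.
$$

The cone is therefore forward invariant, and inside it $h\alpha'\ge-\sqrt2\kappa\alpha$.

It follows that $o_j\widetilde M$ maps the cone at $x=0$ into itself. Brouwer's theorem, applied to the section $\alpha=1$, gives a real eigenvalue $\mu$ of $\widetilde M$ with

$$
o_j\mu\ge e^{-\sqrt2\kappa\pi/h}.
$$

The norm estimate used above, applied to the second compound of $B+R$, gives

$$
\Big\|\bigwedge\nolimits^2\widetilde M\Big\|\le e^{(-\Gamma+2\kappa)\pi/h}.
$$

Every other eigenvalue $\mu'$, counted with multiplicity, therefore satisfies

$$
|\mu'/\mu|\le\exp\Big(-\frac\pi h\big[\Gamma-(2+2\sqrt2)\kappa\big]\Big)\longrightarrow0.
$$

Thus $\operatorname{tr}\widetilde M$, and hence $P_j$, has sign $o_j$ on these faces for all small $h$.

*Choice of $\beta$.* The Poincaré–Miranda theorem [16] states that $L$ continuous functions on $[0,1]^L$ have a common zero if, for each $j$, the $j$th is positive on $\beta_j=0$ and negative on $\beta_j=1$. For every small $h$ we obtain a $\beta$ with

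$$
P_1=\dots=P_L=0.
$$

For small $h$ we also have $\sum_{j>L}|P_j|<1$. All roots of $\det(zI-M)$ then lie in the open unit disc. ∎
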